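\documentclass[10pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\la}{\lambda}
\newcommand{\bet}{\beta}
\newcommand{\del}{\delta}
\newcommand{\kap}{\kappa}
\newcommand{\var}{\varphi}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{{\bf 1}}

\title{A Short Proof of the Viscosity Characterization of the Minimum Discounted Probability of Exponential Parisian Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

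\begin{abstract}
An insurer in the Cram\'er-Lundberg model buys per-loss reinsurance under the mean-variance premium principle. Claims have a finite second moment, full reinsurance costs more than the premium income, and the discount rate is positive. In this setting, Liang and Young \cite{LY} characterized the minimum discounted probability of {\it exponential Parisian ruin} as the unique viscosity solution of a discontinuous Hamilton-Jacobi-Bellman equation with prescribed limits at $\pm\infty$. We give a short, self-contained proof of their theorem. Every viscosity subsolution is Lipschitz, and its average over $[x, x+\del]$ is a classical subsolution on the whole line. This fact yields both the comparison principle and the verification inequality, with no doubling of variables and no use of stochastic Perron's method.

\medskip

{\bf Keywords.} Exponential Parisian ruin; Cram\'er-Lundberg risk model; optimal reinsurance; viscosity solution; discontinuous Hamiltonian.

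\medskip

{\bf AMS 2010 Subject Classification.} 93E20, 91B30, 49L25, 45J05.

\medskip

{\bf JEL Codes.} C61, D81, G22.
\end{abstract}

\section{Introduction}

Parisian ruin, brought into risk theory by Dassios and Wu \cite{DW}, grants an insurer a period of grace each time its surplus turns negative. If the periods of grace are exponentially distributed, then ruin arrives at a constant hazard rate while the surplus is negative; see, for example, Landriault, Renaud, and Zhou \cite{LRZ}. Controlling this type of ruin leads to a Hamilton-Jacobi-Bellman (HJB) equation that is non-local, because of the claims, and discontinuous at zero, because of the hazard rate.

Liang and Young \cite[Theorem 4.4]{LY} showed that the minimum discounted probability of exponential Parisian ruin, controlled by reinsurance, is the unique viscosity solution of this equation. Theirs is the only earlier proof of which we are aware. It builds barriers from adjustment coefficients and applies the stochastic Perron's method of Bayraktar and S\^irbu \cite{BS} from above and from below. It then establishes comparison by approximating the Hamiltonian with continuous ones, doubling the variables, and localizing.

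In this paper, we prove the same theorem, under the same assumptions and for the same notion of solution (Theorem \ref{thm:value}). The proof rests on three features of the model. The insurer can make its surplus drift in either direction, so subsolutions are Lipschitz. For a fixed retention function, the equation is affine in the unknown, so subsolutions can be averaged. Finally, the hazard rate is non-increasing in the surplus, so averaging {\it to the right} produces no error at the discontinuity. Hence, every viscosity subsolution is a uniform limit of classical subsolutions (Proposition \ref{prop:smooth}).

We use this fact twice. A classical subsolution can serve as a test function for a supersolution, which gives comparison. It can also be inserted in Dynkin's formula, which gives verification and supplies the harder half of the dynamic programming principle. For the easier half, it suffices to round the surplus down to a grid. As by-products, we obtain an explicit Lipschitz constant for the value function, and we find that the insurer gains nothing from information other than its past claims.

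The individual devices are known, and our contribution is to combine them for this problem. Mollifying subsolutions of convex, coercive equations is classical; see Bardi and Capuzzo-Dolcetta \cite{BCD} and, for discontinuous equations, Barles, Briani, and Chasseigne \cite{BBC} and Barles and Chasseigne \cite{BC}. Translating a subsolution across the discontinuity already appears in \cite{LY}, following Giga, G\'orka, and Rybka \cite{GGR}. It is related to the transversality condition of Soravia \cite{So}, and translating before mollifying is in the spirit of Krylov \cite{K}. Fleming and Vermes \cite{FV} represent value functions as envelopes of smooth subsolutions, and Bouchard and Touzi \cite{BT} avoid measurable selection by stating dynamic programming for test functions.

For ordinary ruin, Azcue and Muler \cite{AM} treat dividends and reinsurance with viscosity solutions. Preischl and Thonhauser \cite{PT} minimize discounted penalties by working with Lipschitz, almost-everywhere solutions and a contraction. Neither of these equations has a discontinuous hazard rate.

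The paper proceeds as follows. Section \ref{sec:model} sets out the model, and Section \ref{sec:main} introduces the HJB equation. We smooth subsolutions in Section \ref{sec:smooth} and prove comparison in Section \ref{sec:comp}. Section \ref{sec:verif} draws two consequences of Dynkin's formula, and Section \ref{sec:value} completes the proof. No result of \cite{LY} is used.

\section{Reinsurance framework}\label{sec:model}

We work on a filtered probability space $(\Omega, \mathcal{F}, \mathbb{F}, \P)$. Aggregate claims form a compound Poisson process $C$ with rate $\la > 0$, arrival times $T_i$, and severities $Y_i$. The severities are distributed as $Y$, with $Y > 0$ a.s.\ and $\E(Y^2) < \infty$. Premium is received at rate $c > \la \E Y$.

A {\it retention function} is a Borel function $R$ with $0 \le R(y) \le y$, and we also write $R$ for $R(Y)$. After paying for reinsurance, with risk loadings $\theta, \eta \ge 0$, the insurer keeps the premium rate
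\[
p(R) = c - (1+\theta)\la \E(Y - R) - \frac{\eta}{2}\,\la \E\big((Y-R)^2\big).
\]
As in \cite{LY}, assume that full reinsurance costs more than $c$, that is, $\kap := -p(0) > 0$. Then,
\begin{equation}\label{eq:p}
-\kap = p(0) \le p(R) \le p(Y) = c.
\end{equation}
A {\it strategy} $\mR = \{R_t\}_{t \ge 0}$ is a predictable process of retention functions, meaning that $R_t(\omega, y)$ is measurable for the product of the predictable and Borel $\sigma$-algebras. Let $\fR$ be the set of strategies. Starting from $x$, the surplus under $\mR$ is
\[
X_t = x + \int_0^t p(R_s)\,ds - \sum_{T_i \le t} R_{T_i}(Y_i),
\]
in which the expectations in $p(R_s)$ act on $Y$ only.

Each excursion of $X$ below zero starts an exponential clock with hazard rate $\rho > 0$, and ruin occurs if the clock rings before the excursion ends. As in the It\^o expansions in \cite{LY}, we generate the clocks with a Poisson process $N^\rho$ of rate $\rho$, independent of $C$; see also Remark \ref{rem:clock}. Call its jump times {\it inspections}. The time $K$ of {\it exponential Parisian ruin} is the first inspection at which $X < 0$, with $K = \infty$ if there is none. The pair $(C, N^\rho)$ is adapted to $\mathbb{F}$, and its increments after any time $t$ are independent of $\mathcal{F}_t$. For a discount rate $\bet > 0$, define
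\[
J(x, \mR) = \E^x\big(e^{-\bet K}\one_{\{K < \infty\}}\big), \qquad \psi(x) = \inf_{\mR \in \fR} J(x, \mR), \qquad a = \frac{\rho}{\rho + \bet} < 1.
\]

Let $\fR_C \subset \fR$ consist of the strategies that are predictable functionals of the path of $C$ alone, and set
\[
\psi_C(x) = \inf_{\mR \in \fR_C} J(x, \mR) \ge \psi(x).
\]
These strategies can be restarted at a later time, whatever the filtration $\mathbb{F}$ may be.

\begin{lemma}\label{lem:basic}
For each $\mR \in \fR$, the function $J(\cdot, \mR)$ is non-increasing. The function $\psi_C$ is non-increasing, takes values in $[0, a]$, and satisfies
\begin{equation}\label{eq:bc}
\lim_{x \to -\infty} \psi_C(x) = a, \qquad \lim_{x \to \infty} \psi_C(x) = 0.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed strategy, raising $x$ raises the whole path of $X$ and can only delay $K$. Next, let $\sigma$ be the first inspection. Because $K \ge \sigma$, we have $J \le \E e^{-\bet\sigma} = a$. If $x < 0$, then $X_t \le x + ct$ gives $K = \sigma$ on $\{\sigma < |x|/c\}$, so $J(x, \mR) \ge a\big(1 - e^{(\rho+\bet)x/c}\big)$ for every $\mR$. If $x > 0$, then full reinsurance gives $K \ge x/\kap$, so $\psi_C(x) \le e^{-\bet x/\kap}$.
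\end{proof}

\section{Discounted exponential Parisian ruin: viscosity characterization}\label{sec:main}

For $x, q \in \R$, a retention function $R$, and a function $w$ on $\R$, define
\begin{equation}\label{eq:F}
F^R(x, q, w) = \bet w(x) + \rho\big(w(x) - 1\big)\one_{\{x < 0\}} - p(R)\,q - \la\big(\E w(x - R) - w(x)\big),
\end{equation}
and let $F = \sup_R F^R$. Define $F^R_*$ and $F_*$ in the same way, with $\one_{\{x \le 0\}}$ in place of $\one_{\{x<0\}}$. For differentiable $\var$, abbreviate $F(x, \var'(x), \var)$ to $F[\var](x)$, and similarly for the other operators. The HJB equation and its boundary conditions are
\begin{equation}\label{eq:HJB}
F[u] = 0 \ \text{ on } \R, \qquad \lim_{x \to -\infty} u(x) = a, \qquad \lim_{x \to \infty} u(x) = 0.
\end{equation}

Say that $\var$ {\it touches $u$ from above $($below$)$ at $x_0$} if $u - \var$ has a strict, global maximum (minimum) of zero at $x_0$. The following is Definition 4.1 of \cite{LY}.\footnote{At $x_0 = 0$, the subsolution condition in \cite{LY} reads $\lim_{x \to 0-} F[\var](x) \le 0$. This limit equals $F_*[\var](0)$ because $\sup_R\{-p(R)\var'(x) - \la \E\var(x-R)\}$ is continuous in $x$. Indeed, the supremum over $R \le n$ is continuous. Because $\var \ge 0$ and $\E(Y^2) < \infty$, replacing $R$ with $R\one_{\{R \le n\}}$ shows that it converges locally uniformly to the full supremum as $n \to \infty$.}

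\begin{defin}\label{def:visc}
Let $u: \R \to [0, a]$ have the limits in \eqref{eq:HJB}.
\begin{itemize}
\item[$(1)$] It is a {\rm viscosity subsolution} if it is upper semi-continuous $($u.s.c.$)$ and $F_*[\var](x_0) \le 0$ whenever $\var \in \mC^1(\R)$ touches $u$ from above at $x_0$.
\item[$(2)$] It is a {\rm viscosity supersolution} if it is lower semi-continuous and $F[\phi](x_0) \ge 0$ whenever $\phi \in \mC^1(\R)$ touches $u$ from below at $x_0$.
\end{itemize}
It is a {\rm viscosity solution} of \eqref{eq:HJB} if it is both. \qed
\end{defin}

If $w_1 \le w_2$ on $\R$ and $w_1(x) = w_2(x)$, then \eqref{eq:F} gives
\begin{equation}\label{eq:mono}
F(x, q, w_2) \le F(x, q, w_1) \le F(x, q, w_2) + \la \sup(w_2 - w_1),
\end{equation}
and the same holds for $F_*$.

Let $\mC^1_b$ denote the bounded functions in $\mC^1(\R)$ with bounded derivative. For bounded, continuous $u$ and $\del > 0$, define the {\it right average}
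\[
u_\del(x) = \frac{1}{\del}\int_x^{x+\del} u(y)\,dy.
\]
Then, $u_\del \in \mC^1_b$. If $u$ is Lipschitz, then $u_\del \to u$ uniformly as $\del \to 0$.

\subsection{Smoothing of subsolutions}\label{sec:smooth}

We first note that a test function can be modified away from the point of contact.

\begin{lemma}\label{lem:glue}
Let $u$ be bounded, let $\var$ be $\mC^1$ near $x_0$, and suppose $u - \var$ has a local maximum at $x_0$. If $g \in \mC^1_b$ and $g > u$ on $\R$, then some $\tilde\var \in \mC^1_b$ touches $u$ from above at $x_0$, with $\tilde\var'(x_0) = \var'(x_0)$ and $\tilde\var \le g$. If $u$ is Lipschitz, then, for any $\veps > 0$, we can arrange that $\tilde\var \le u + \veps$.
\end{lemma}

\begin{proof}
Let $\hat\var(x) = \var(x) - \var(x_0) + u(x_0) + (x - x_0)^2$. On a small open interval $I$ containing $x_0$, we have $u \le \hat\var < g$, with $u = \hat\var$ only at $x_0$. Take a smooth $\chi: \R \to [0,1]$, compactly supported in $I$ and equal to $1$ near $x_0$, and set $\tilde\var = \chi\hat\var + (1 - \chi)g$. For the last statement, use $g = u_\del + \veps/2$ with $\del$ small.
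\end{proof}

The next proposition is the key step. Its hypothesis holds for every viscosity subsolution.

\begin{prop}\label{prop:smooth}
Let $u: \R \to [0, a]$ be u.s.c., and suppose $F_*[\var](x_0) \le 0$ whenever $\var \in \mC^1_b$ touches $u$ from above at $x_0$. Then, the following statements hold.
\begin{itemize}
\item[$(a)$] $u$ is Lipschitz with constant $L = (\rho + \la)/\min(c, \kap)$.
\item[$(b)$] If $\var \in \mC^1(\R)$ and $u - \var$ has a local maximum at $x_0$, then $F_*(x_0, \var'(x_0), u) \le 0$. In particular, by \eqref{eq:mono}, $F_*[\var](x_0) \le 0$ for every $\var \in \mC^1(\R)$ that touches $u$ from above at $x_0$.
\item[$(c)$] For every $\del > 0$, we have $F[u_\del] \le 0$ at every point of $\R$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Fix $y \in \R$ and $\ell > L$. The u.s.c.\ function $u(x) - \ell|x - y|$ attains its maximum at some $x_0$. Suppose $x_0 \ne y$. Lemma \ref{lem:glue}, with $g \equiv 1$, provides $\tilde\var \in \mC^1_b$ that touches $u$ from above at $x_0$, with $0 \le \tilde\var \le 1$ and $\tilde\var'(x_0) = \pm\ell$. For every $R$,
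\[
0 \ge F^R_*[\tilde\var](x_0) \ge -\rho - \la - p(R)\,\tilde\var'(x_0).
\]
If the slope is $\ell$, then $R = 0$ gives $\kap\ell \le \rho + \la$. If it is $-\ell$, then $R = Y$ gives $c\ell \le \rho + \la$. Both contradict $\ell > L$. Thus, $x_0 = y$, that is, $u(x) - u(y) \le \ell|x - y|$ for all $x$.

(b) By (a), we may take $\tilde\var \le u + \veps$ in Lemma \ref{lem:glue}. Then, \eqref{eq:mono} gives
\[
F_*(x_0, \var'(x_0), u) \le F_*[\tilde\var](x_0) + \la\veps \le \la\veps,
\]
and $\veps > 0$ is arbitrary.

(c) Recall that, if a continuous function $u$ is differentiable at $y$, then there is $\var \in \mC^1(\R)$ such that $u - \var$ has a local maximum at $y$, and necessarily $\var'(y) = u'(y)$; see Evans \cite[Section 10.1.2]{E}. Hence, (a) and (b) give $F_*(y, u'(y), u) \le 0$ for almost every $y$.

Fix $x$ and $R$. For $y > x$, we have $\one_{\{y \le 0\}} \le \one_{\{x < 0\}}$ and $u(y) - 1 < 0$. Therefore, for almost every $y > x$,
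\[
\bet u(y) + \rho\big(u(y) - 1\big)\one_{\{x < 0\}} - p(R)\,u'(y) - \la\big(\E u(y - R) - u(y)\big) \le 0.
\]
Average over $y \in (x, x + \del)$. Because $u$ is absolutely continuous, $u'$ averages to $u_\del'(x)$. By Fubini's theorem, $\E u(y - R)$ averages to $\E u_\del(x - R)$. We obtain $F^R[u_\del](x) \le 0$.
\end{proof}

\subsection{Comparison principle}\label{sec:comp}

\begin{thm}\label{thm:comp}
If $u$ is a viscosity subsolution and $v$ is a viscosity supersolution of \eqref{eq:HJB}, then $u \le v$ on $\R$.
\end{thm}

\begin{proof}
It suffices to show that $u_\del \le v$ for each $\del > 0$. Suppose $m = \sup(u_\del - v) > 0$. Because $u_\del - v$ is u.s.c.\ and vanishes at $\pm\infty$, the supremum is attained at some $x_0$. For $\veps > 0$, the function
\[
\phi(x) = u_\del(x) - m - \veps\big(1 - e^{-(x - x_0)^2}\big)
\]
touches $v$ from below at $x_0$. By \eqref{eq:F} and Proposition \ref{prop:smooth}(c),
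\[
0 \le F[\phi](x_0) \le F[u_\del](x_0) - \bet m + \la\veps \le -\bet m + \la\veps,
\]
which is false for small $\veps$.
\end{proof}

\subsection{Verification and short-time estimates}\label{sec:verif}

For $\mR \in \fR$, $t \ge 0$, and bounded Borel $f$, define
\[
P^\mR_t f(x) = \E^x\Big(e^{-\bet K}\one_{\{K \le t\}} + e^{-\bet t} f(X_t)\one_{\{K > t\}}\Big).
\]
We write $P^R_t$ for the constant strategy $R$. The operator $P^\mR_t$ preserves order and does not increase uniform distances. Also, $P^\mR_0 f = f$, and $P^\mR_t f(x) \to J(x, \mR)$ as $t \to \infty$. For $\var \in \mC^1_b$, Dynkin's formula reads
\begin{equation}\label{eq:Dynkin}
P^\mR_t\var(x) = \var(x) - \E^x\int_0^{t \wedge K} e^{-\bet s} F^{R_s}[\var](X_s)\,ds.
\end{equation}
Indeed, up to time $K$, the process inside the expectation that defines $P^\mR_t\var$ changes in three ways, each carrying the factor $e^{-\bet s}$. It drifts at rate $p(R_s)\var'(X_s) - \bet\var(X_s)$. It jumps by $\var(X_{s-} - R_s(y)) - \var(X_{s-})$ with intensity $\la\,\P(Y \in dy)$. It jumps by $1 - \var(X_{s-})$ with intensity $\rho\one_{\{X_{s-} < 0\}}$. All these terms are bounded, so compensating the jumps gives \eqref{eq:Dynkin}.

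\begin{lemma}\label{lem:verif}
If $u$ is a viscosity subsolution, then $P^\mR_t u \le J(\cdot, \mR)$ for all $\mR \in \fR$ and $t \ge 0$. In particular, $u \le \psi$.
\end{lemma}

\begin{proof}
By \eqref{eq:Dynkin} and Proposition \ref{prop:smooth}(c), $P^\mR_t u_\del(x)$ is non-decreasing in $t$. It is, therefore, at most its limit $J(x, \mR)$. Let $\del \to 0$. For the last statement, take $t = 0$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\var \in \mC^1_b$ and $\var(x_0) < 1$.
\begin{itemize}
\item[$(a)$] If $F_*[\var](x_0) > 0$, then there exist a retention function $R$ and $h, \veps > 0$ such that $P^R_h\var(x) \le \var(x) - \veps$ for all $x$ near $x_0$.
\item[$(b)$] If $F[\var](x_0) < 0$, then there exist $h, \veps > 0$ such that $P^\mR_h\var(x_0) \ge \var(x_0) + \veps$ for all $\mR \in \fR$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), choose $R$ with $F^R_*[\var](x_0) > 0$. Apart from the indicator, the terms of $F^R[\var](x)$ are continuous in $x$, uniformly in $R$. For $x$ near $x_0$, we have $\var(x) - 1 < 0$ and $\one_{\{x_0 < 0\}} \le \one_{\{x < 0\}} \le \one_{\{x_0 \le 0\}}$. Hence, there exist $\alpha, d > 0$ such that, on $[x_0 - 2d, x_0 + 2d]$, we have $F^R[\var] \ge \alpha$ in case (a) and $F[\var] \le -\alpha$ in case (b).

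Let $|x - x_0| \le d$ and $(c + \kap)h \le d$. With probability $e^{-(\la+\rho)h}$, there is no claim and no inspection in $[0, h]$. On that event, $K > h$, and \eqref{eq:p} keeps $X$ within $2d$ of $x_0$ up to time $h$, under any strategy. Off that event, the integral in \eqref{eq:Dynkin} with $t = h$ is at most $Bh$ in absolute value, in which $B = \sup_R \|F^R[\var]\|_\infty < \infty$. Thus, (a) and (b) hold with
\[
\veps = h\big(\alpha e^{-(\la + \rho + \bet)h} - B(\la + \rho)h\big),
\]
which is positive for small $h$.
\end{proof}

\subsection{Viscosity properties of the value function}\label{sec:value}

The next lemma is the only form of dynamic programming that we need to prove directly.

\begin{lemma}\label{lem:dpp}
If $\var \in \mC^1_b$ and $\psi_C \le \var$, then $\psi_C \le P^R_h\var$ for every retention function $R$ and every $h > 0$.
\end{lemma}

\begin{proof}
Fix $x \in \R$ and $\del > 0$. For each integer $j$, choose $\mR^j \in \fR_C$ with $J(j\del, \mR^j) \le \var(j\del) + \del$. By the monotonicity in Lemma \ref{lem:basic},
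\[
J(y, \mR^j) \le \var(y) + \big(1 + \|\var'\|_\infty\big)\del, \qquad y \in I_j := [j\del, (j+1)\del).
\]
Starting from $x$, use $R$ on $[0, h]$. Afterwards, on the event $\{X_h \in I_j\}$, apply $\mR^j$ to the claim process $C_{h + \cdot} - C_h$. This defines a strategy $\mR \in \fR_C$ because $X_h$ depends only on the claims up to time $h$.

The increments of $(C, N^\rho)$ after $h$ are independent of $\mathcal{F}_h$ and have the original law. Thus, on $\{K > h,\, X_h \in I_j\}$, the conditional expectation of $e^{-\bet K}\one_{\{K<\infty\}}$ given $\mathcal{F}_h$ is $e^{-\bet h}J(X_h, \mR^j)$. It follows that
\[
\psi_C(x) \le J(x, \mR) \le P^R_h\var(x) + \big(1 + \|\var'\|_\infty\big)\del.
\]
Let $\del \to 0$.
\end{proof}

We can now prove the theorem of Liang and Young, together with the two by-products mentioned in the introduction.

\begin{thm}\label{thm:value}
In the model of Section $\ref{sec:model}$, the minimum discounted probability of exponential Parisian ruin $\psi$ is the unique viscosity solution of \eqref{eq:HJB}. Moreover, $\psi = \psi_C$, and $\psi$ is Lipschitz with constant $(\rho + \la)/\min(c, \kap)$.
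\end{thm}

\begin{proof}
{\it Subsolution.} Let $w(x) = \psi_C(x-)$. By Lemma \ref{lem:basic}, $w$ is u.s.c., takes values in $[0, a]$, has the limits in \eqref{eq:bc}, and satisfies $w \ge \psi_C$. Suppose $\var \in \mC^1_b$ touches $w$ from above at $x_0$ and $F_*[\var](x_0) > 0$. Lemmas \ref{lem:dpp} and \ref{lem:short}(a) give
\[
\psi_C(x) \le P^R_h\var(x) \le \var(x) - \veps
\]
for all $x$ near $x_0$. Letting $x \uparrow x_0$ contradicts $w(x_0) = \var(x_0)$. Hence, Proposition \ref{prop:smooth} applies and shows that $w$ is a viscosity subsolution with Lipschitz constant $L$. By Lemma \ref{lem:verif},
\[
w \le \psi \le \psi_C \le w,
\]
so these three functions coincide.

\medskip

{\it Supersolution.} Suppose $\phi \in \mC^1_b$ touches $\psi$ from below at $x_0$ and $F[\phi](x_0) < 0$. We now know that $\psi$ is a subsolution, so Lemmas \ref{lem:verif} and \ref{lem:short}(b) give
\[
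J(x_0, \mR) \ge P^\mR_h\psi(x_0) \ge P^\mR_h\phi(x_0) \ge \psi(x_0) + \veps
\]
for all $\mR \in \fR$. This contradicts the definition of $\psi$. Thus, the supersolution inequality holds for test functions in $\mC^1_b$.

Next, let $\phi \in \mC^1(\R)$ be such that $\psi - \phi$ has a local minimum at $x_0$, and let $\veps > 0$. Lemma \ref{lem:glue}, applied to $-\psi$, provides $\tilde\phi \in \mC^1_b$ that touches $\psi$ from below at $x_0$, with $\tilde\phi'(x_0) = \phi'(x_0)$ and $\tilde\phi \ge \psi - \veps$. By \eqref{eq:mono}, $0 \le F[\tilde\phi](x_0) \le F(x_0, \phi'(x_0), \psi) + \la\veps$. Therefore,
\begin{equation}\label{eq:local}
F(x_0, \phi'(x_0), \psi) \ge 0.
\end{equation}
If $\phi$ touches $\psi$ from below at $x_0$, then \eqref{eq:local} and \eqref{eq:mono} give $F[\phi](x_0) \ge 0$. Hence, $\psi$ is a viscosity supersolution.

\medskip

{\it Uniqueness.} If $u$ is any viscosity solution, then Theorem \ref{thm:comp} gives $u \le \psi$ and $\psi \le u$.
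\end{proof}

\begin{remark}
Definition $4.5$ of {\rm \cite{LY}} is a variant that uses local extrema and places the solution itself in the non-local term. Theorem $\ref{thm:value}$ also holds for that definition. Existence is given by Proposition $\ref{prop:smooth}(b)$ and \eqref{eq:local}. Uniqueness follows because, by \eqref{eq:mono}, a solution in that sense is a solution in the sense of Definition $\ref{def:visc}$. \qed
\end{remark}

\begin{remark}\label{rem:clock}
The value function does not depend on our way of generating the exponential clocks. Consider any construction in which the clocks are independent of $C$, the time $K$ has $\mathbb{F}$-intensity $\rho\one_{\{X_{t-} < 0\}}$, and $K$ is a.s.\ not a claim time. Then, \eqref{eq:Dynkin} and Lemma $\ref{lem:verif}$ remain valid. For $\mR \in \fR_C$, we have $\P(K > t \mid C) = \exp\big(-\rho\int_0^t \one_{\{X_s < 0\}}\,ds\big)$, so $\psi_C$ is unchanged. The value function is at most $\psi_C$ by definition and at least $\psi_C$ by Lemma $\ref{lem:verif}$. \qed
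\end{remark}

\end{document}
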